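# The Price of Non-Anticipation in Delay Optimal Scheduling over Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with Bernoulli arrivals sends at most one packet per slot over a Markov channel, at a power that depends on the channel state. Zhan, Tang and Wang computed its best non-anticipative policy. We determine how far that policy can be improved by extra information, up to knowledge of the entire future. Suppose that some schedule attains average queue length $D\ge1$ with average power $\mathcal E$, and that the peak power is at most $\kappa\mathcal E$. With power budget $\beta\mathcal E$, where $1<\beta\le c\kappa$, the optimal non-anticipative delay on the worst such channel is of order

$$D\left(1+\frac{\sqrt{\kappa\min\{\kappa,\beta D\}}}{\beta(\beta-1)}\right).$$

All constants, including $c$, depend only on the arrival rate. The lower bound holds on reversible channels with at most four states. The upper bound is attained by a mixture of two threshold policies. Four states are necessary for an unbounded gap: if an $S$-state channel has $S\le3$, is stochastically monotone, or is a birth–death chain, then a factor $O(S)$ in both delay and power suffices.

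**Index Terms:** Cross-layer control, delay-power tradeoff, Markov channel, future information, lower bound.

## I. Introduction

A power constrained transmitter saves energy by holding packets until the channel improves, and it pays for this in delay. Zhan, Tang and Wang [1] studied this tradeoff for Markov channels. They showed that the optimal non-anticipative policy mixes two queue-length threshold policies, and they computed it by linear programming. A transmitter can do better only with more information, such as a forecast or a finer description of the channel. We ask how large the improvement can be, and which transition matrices allow it.

Earlier work on the tradeoff, such as [2]–[4], optimizes over non-anticipative policies for a fixed channel. Two lines of work are closer to our question. Spencer, Sudan and Xu [5] found a logarithmic delay gap between online and offline admission control in heavy traffic. Neely [6] showed that drift-plus-penalty control comes within $O(T/V)$ of a benchmark with $T$-slot lookahead on arbitrary sample paths, with backlog $O(V)$. In our setting, such a cap on the backlog gives a delay factor $O(\kappa/(\beta-1))$. Time-varying prices also appear in cost-aware scheduling [7] and in online search [8]. These results do not give the worst-case gap for Markov channels with Bernoulli traffic.

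We find this gap up to constant factors, jointly in $\kappa$, $D\ge1$ and $1<\beta\le c\kappa$. It is polynomial in the peak-to-average power ratio $\kappa$, even when the non-anticipative transmitter receives twice the power. It is smaller than $\kappa/(\beta-1)$ when $\beta$ is large or $D\ll\kappa$. We also show that an unbounded gap first appears at four states, and that more states do not increase its order.

The proofs borrow several ideas. The choice between a moderate price now and a possible price jump is familiar from [8]. Our anticipative schedule uses the no-job-left-behind matching of [5]. One of our two threshold policies is the drift-plus-penalty rule. Spending power in proportion to the backlog, as we do in Appendix C, comes from speed scaling [9].

Section II gives the model and Section III the results. Section IV works out examples, and Section V concludes. The longer proofs are in the appendices.

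*Notations:* $y^+=\max\{y,0\}$. The constants $c$ and $C$, and those hidden in $\asymp$, depend only on the arrival rate. The value of $C$ may change between lines. We write $\langle Y_n\rangle=\frac1N\sum_{n=1}^N\mathbb E[Y_n]$. In relations between such averages we omit terms that vanish as $N\to\infty$.

## II. System Model

### A. Network Model

We use the model of [1]. The arrivals $b_n\in\{0,1\}$ are i.i.d. with mean $\theta\in(0,1)$. The channel $s_n\in\{1,\dots,S\}$ is a stationary ergodic Markov chain, independent of the arrivals, with transition matrix $\mathbf P$ and stationary distribution $\rho$. A transmission in state $s$ uses power $X_s$, where $X_1>\dots>X_S>0$.

A schedule is a random sequence $a_n\in\{0,1\}$ for which

$$q_n=q_{n-1}+b_n-a_n\ge0,\qquad q_0=0. \tag{1}$$

Let $u_n=q_{n-1}+b_n$ be the backlog before the decision. As in [1], no packet is dropped, and delay is measured by the average queue length. The delay and power of a schedule $\pi$ are

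$$D(\pi)=\limsup_{N\to\infty}\langle q_n\rangle,\qquad E(\pi)=\limsup_{N\to\infty}\langle X_{s_n}a_n\rangle. \tag{2}$$

The queue grows by at most one per slot, so $\sum_{n\le N}q_n\ge q_N^2/2$. Hence

$$D(\pi)<\infty\ \Longrightarrow\ \mathbb E[q_N]=O(\sqrt N). \tag{3}$$

### B. Problem Formulation

A policy belongs to $\Pi_{\rm NA}$ if $a_n$ depends only on $(b_i,s_i)_{i\le n}$ and on independent randomization. The quantity optimized in [1] is

$$D^{\rm NA}(\mathcal E)=\inf\{D(\pi):\pi\in\Pi_{\rm NA},\ E(\pi)\le\mathcal E\}.$$

Call $(D,\mathcal E)$ *attainable* if some schedule, possibly depending on the entire future, has delay at most $D$ and power at most $\mathcal E$.

**Problem 1 (Price of Non-Anticipation).** Determine

$$\Gamma(\kappa,D,\beta)=\sup\frac{D^{\rm NA}(\beta\mathcal E)}{D}, \tag{4}$$

where the supremum is over all channels and budgets $\mathcal E$ such that $(D,\mathcal E)$ is attainable and $X_1\le\kappa\mathcal E$.

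Throughout, we put $\gamma=\beta-1$, $M=\kappa/(\beta\gamma)$ and

$$A=\min\Big\{M,\sqrt{MD/\gamma}\Big\}=\frac{\sqrt{\kappa\min\{\kappa,\beta D\}}}{\beta(\beta-1)}. \tag{5}$$

If $D\ge1$ and $\beta\le\kappa$, then $\gamma A\ge\sqrt{\kappa/\beta}\ge1$.

## III. Problem Resolution

We first construct the worst channel and then give a policy that matches it. Finally, we identify channels on which the gap is bounded.

### A. A Lower Bound with Four States

The following inequality holds for every non-anticipative policy, stationary or not.

**Lemma 1.** *Let $T>0$, and let $w\in\mathbb R^S$ satisfy $(\mathbf Pw)_s\ge w_s-1/T$ for all $s$. Every $\pi\in\Pi_{\rm NA}$ satisfies*

$$E(\pi)+\frac{D(\pi)}T\ge\sum_s\rho_s\big[\theta w_s-(w_s-X_s)^+\big]. \tag{6}$$

*Proof.* We may assume $D(\pi)<\infty$. For $a\in\{0,1\}$ we have $X_sa\ge w_sa-(w_s-X_s)^+$. By (1), (3) and summation by parts,

$$\langle w_{s_n}a_n\rangle=\langle w_{s_n}b_n\rangle+\langle q_n(w_{s_{n+1}}-w_{s_n})\rangle.$$

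Non-anticipation gives $\mathbb E[w_{s_{n+1}}\mid q_n,s_n]=(\mathbf Pw)_{s_n}$. The last term is therefore at least $-\langle q_n\rangle/T$. ∎

Our channel has $X_1=1$, $X_2=p$, and very small powers $X_3>X_4$. With $\nu=\theta-\delta$, its transition matrix is

$$\mathbf P=\begin{bmatrix}
(1-\frac1T)(1-\nu)&\frac1T&(1-\frac1T)\nu&0\\[2pt]
\frac{p(1-\nu)}L&1-\frac1L&\frac{p\nu}L&\frac{1-p}L\\[2pt]
(1-\frac1T)(1-\nu)&\frac1T&(1-\frac1T)\nu&0\\[2pt]
0&\frac{1-p}U&0&1-\frac{1-p}U
\end{bmatrix}. \tag{7}$$

Detailed balance holds with $\rho=(pT(1-\nu),\,L,\,pT\nu,\,U)/Z$, where $Z=pT+L+U$.

Call a maximal run in $\{1,3\}$ a *fading period*. A sojourn in state 2 usually ends in state 4, where a backlog is cleared almost for free. With probability $p$ it ends in a fading period instead. Cheap slots then occur at nearly the arrival rate, so a short queue stays short while a long queue stays long. In state 2 the transmitter must act without knowing which outcome will follow.

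The vector $w=(1,p,1,0)$ satisfies the hypothesis of Lemma 1. It gives

$$E(\pi)+\frac{D(\pi)}T\ge\frac pZ(\theta L+\delta T),\qquad\pi\in\Pi_{\rm NA}. \tag{8}$$

**Theorem 1.** *There is $c>0$ with the following property. For all $D\ge1$ and $1<\beta\le c\kappa$, there are a reversible channel with at most four states and a budget $\mathcal E$ such that $X_1\le\kappa\mathcal E$, the pair $(D,\mathcal E)$ is attainable, and*

$$D^{\rm NA}(\beta\mathcal E)\ge c(1+A)D.$$

*Proof.* See Appendix A. ∎

For $\beta\ge2$, one more bit of current channel information gives the whole improvement.

**Corollary 1.** *If also $\beta\ge2$, the channel of Theorem 1 arises from a Markov channel with at most five states by merging at most two states of equal power. On the finer channel, a non-anticipative policy attains $(D,\mathcal E)$.*

*Proof.* In (7), split state 2 according to whether the current sojourn will end in state 4. This label is independent of the past and of the sojourn length. It can therefore be drawn on entry, and the refined process is Markov.

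Transmit whenever possible in states 3 and 4. In the copy of state 2 that leads to a fading period, transmit each new arrival. Otherwise stay idle. For $\beta\ge2$, this policy uses every transmission opportunity that the schedule of Appendix A uses. Its queue is thus never longer, and it obeys the same power bound (13).

In the two-state case of Appendix A, the schedule is already non-anticipative. ∎

### B. A Matching Mixture of Threshold Policies

Set

$$g=\frac{\gamma\mathcal E}{2D},\qquad K=\lceil24MD\rceil. \tag{9}$$

Policy $\pi_1$ transmits if and only if $u_n\ge X_{s_n}/g$. Policy $\pi_2$ transmits if and only if $u_n\ge\min\{X_{s_n}/g,\,K+1\}$. In each slot, the mixture $\pi^\circ$ independently follows $\pi_2$ with probability $1/\beta$, and follows $\pi_1$ otherwise.

This is the policy form considered in [1]. Given $(D,\mathcal E,\kappa,\beta)$, it makes no use of $\mathbf P$. Its queue stays below $X_1/g$, so a finite buffer suffices.

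**Theorem 2.** *Let $D\ge1$ and $1<\beta\le\kappa$. On every channel for which $(D,\mathcal E)$ is attainable and $X_1\le\kappa\mathcal E$,*

$$E(\pi^\circ)\le\beta\mathcal E,\qquad D(\pi^\circ)\le C(1+A)D.$$

*Proof.* See Appendix B. ∎

Theorems 1 and 2 together solve Problem 1.

**Corollary 2.** *For $D\ge1$ and $1<\beta\le c\kappa$, we have $\Gamma(\kappa,D,\beta)\asymp1+A$. This remains true if (4) is restricted to reversible channels with at most four states.*

The range of $\beta$ is optimal up to the value of $c$. Indeed, for $\beta\ge\theta\kappa$ the transmitter can send every packet on arrival, so $\Gamma=0$.

### C. Channels with a Bounded Gap

**Theorem 3.** *Suppose that one of the following conditions holds:*

*(a) $S\le3$;*

*(b) $\mathbf P$ is stochastically monotone, i.e., $\sum_{s'\ge k}P_{ss'}$ is nondecreasing in $s$ for every $k$;*

*(c) $P_{ss'}=0$ whenever $s'<s-1$, as in a birth–death chain.*

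*Let $B=21S/(\theta(1-\theta))$. If $(D,\mathcal E)$ is attainable and $D\ge1$, then $D^{\rm NA}(B\mathcal E)\le BD$.*

*Proof.* See Appendix C. ∎

The factor $B$ does not depend on the powers or on the transition probabilities. By Theorem 1, no such factor exists for general four-state channels, since $A\to\infty$ as $\kappa\to\infty$ for every fixed $\beta$.

## IV. Examples

For $D\ge1$ and $\kappa\ge2/c$, Corollary 2 gives two regimes.

| Power factor | Order of the worst-case delay factor |
|---|---|
| $1<\beta\le2$ | $\min\{\kappa,\sqrt{\kappa D}\}/(\beta-1)$ |
| $2\le\beta\le c\kappa$ | $1+\min\{\kappa/\beta^2,\sqrt{\kappa D/\beta^3}\}$ |

With twice the power and $D\ge\kappa$, the optimal policy of [1] can still lose a factor of order $\kappa$ in delay. To keep the delay factor bounded on all channels, the power must grow by a factor of order $\min\{\kappa^{1/2},(\kappa D)^{1/3}\}$. If delay and power are inflated by a common factor, the factor needed is of order $\min\{\kappa^{1/3},(\kappa D)^{1/5}\}$.

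The channel simulated in [1] has three states and is stochastically monotone. By Theorem 3, no choice of powers produces an unbounded gap on that channel.

## V. Conclusion

We determined, up to constants that depend on the arrival rate, how much extra information can improve the delay optimal policy of [1]. A reversible four-state channel realizes the worst case, and a mixture of two threshold policies matches it. For three-state, monotone and birth–death channels, the gap is bounded in terms of $S$ and $\theta$ alone. We have not optimized the constants, and we do not know whether the factor $S$ in Theorem 3 is necessary.

## References

[1] W. Zhan, H. Tang, and J. Wang, "Delay optimal cross-layer scheduling over Markov channels with power constraint," arXiv:2009.13048, 2020.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

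[3] M. Wang, J. Liu, W. Chen, and A. Ephremides, "Joint queue-aware and channel-aware delay optimal scheduling of arbitrarily bursty traffic over multi-state time-varying channels," arXiv:1807.10128, 2018.

[4] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686, 2013.

[5] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, no. 5, pp. 2091–2142, 2014.

[6] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," in *Proc. IEEE CDC*, 2010.

[7] J. Kulkarni and K. Munagala, "Algorithms for cost-aware scheduling," *Lecture Notes in Computer Science*, vol. 7846, pp. 201–214, 2013.

[8] J. Lorenz, K. Panagiotou, and A. Steger, "Optimal algorithms for k-search with application in option pricing," *Algorithmica*, vol. 55, 2009.

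[9] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," in *Proc. SODA*, 2009.

## Appendix A: Proof of Theorem 1

Let $\epsilon\le\theta/1024$ be a small constant, to be fixed in Step 5. Take $c\le\epsilon^2(1-\theta)^2$ and put $\alpha=\epsilon A$. In Steps 1–5 we assume $\alpha\ge\alpha_0:=4096/(\theta^2(1-\theta))$.

**Step 1: parameters.** In (7), choose

$$p=\frac1{16\beta},\quad L=\epsilon^2MD,\quad T=\frac{\alpha L}p,\quad Z=\frac{\theta ML}{256},\quad|\delta|=\frac{\theta}{256\gamma\alpha}, \tag{10}$$

and $U=Z-(1+\alpha)L$. Take $\delta>0$ if $\beta<2$, and $\delta<0$ otherwise.

Since $\gamma A\ge c^{-1/2}$, we have $|\delta|<\theta(1-\theta)$, and hence $0<\nu<1$. By (5), $\alpha\le\epsilon M$ and $\gamma\alpha^2\le L$. It follows that

$$U\ge\frac Z2\ge2\alpha L,\qquad|\delta|L\ge\frac{16}\theta,\qquad\frac{pT}{|\delta|}\le\frac{256L^2}\theta,\qquad|\delta|T=\frac{\theta\beta L}{16\gamma}. \tag{11}$$

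In particular $1<1/|\delta|\le L\le T/16$, so (7) is an ergodic transition matrix.

**Step 2: the non-anticipative delay.** Define

$$\mathcal E=\frac p{\beta Z}\Big(\frac{\theta L}2+\delta T\Big). \tag{12}$$

For $\beta\ge2$ we have $|\delta|T\le\theta L/8$. Thus the bracket is at least $|\delta|T$ for either sign of $\delta$. Substituting (10) and (11) gives $\mathcal E\ge1/\kappa$, that is, $X_1\le\kappa\mathcal E$. By (8),

$$D^{\rm NA}(\beta\mathcal E)\ge\frac{\theta pLT}{2Z}=128\epsilon^3AD.$$

It remains to show that $(D,\mathcal E)$ is attainable.

**Step 3: an anticipative schedule.** The schedule keeps a *reserve* of packets, which is served only in state 4.

- In state 4, transmit whenever possible.
- In a state-2 sojourn that will end in state 4, put all arrivals in the reserve.
- In the other state-2 sojourns, and in state 3, send each arrival at once.
- An arrival in state 1 at slot $n$ is *matched* if the walk $\sum_{i=n+1}^{t}(b_i-\mathbf 1\{s_i=3\})$ reaches $-1$ within the same fading period. Send it in the first such slot $t$.
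- Send an unmatched state-1 arrival at once if $\delta>0$. Put it in the reserve if $\delta<0$.

The matching pairs upward and downward steps of the walk like parentheses. Different packets therefore receive different slots, and each such slot has state 3 and no arrival.

Within a fading period, the walk moves up with probability $p_+=\theta(1-\nu)$ and down with probability $p_-=(1-\theta)\nu$. Its drift is $p_+-p_-=\delta$.

**Step 4: its power.** Let $\phi=1-y$ be the probability that a state-1 arrival is matched. Conditioning on the next slot gives

$$\phi=\Big(1-\frac1T\Big)\big[p_-+(1-p_+-p_-)\phi+p_+\phi^2\big].$$

Equivalently, $y(p_+y-\delta)=\phi/(T-1)$, which lies in $(0,2/T]$. If $\delta>0$, this implies $y>\delta$ and then $p_+y\le\delta+2/(\delta T)$.

Transmissions in state 2 have rate $\theta p\rho_2$. The power is therefore at most

$$\frac pZ\Big[\theta pL+\mathbf 1\{\delta>0\}\Big(\delta T+\frac2\delta\Big)\Big]+X_3. \tag{13}$$

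If $\beta\ge2$, then $\beta$ times the square bracket is $\theta L/16$. If $\beta<2$, then by (11) it is at most $\delta T+\theta L(\frac1{16}+\frac18+\frac14)$. In both cases it is strictly less than $\theta L/2+\delta T$. So (13) is at most $\mathcal E$ once $X_3\in(0,p)$ is small enough.

**Step 5: its delay.** Let $\tau$ be the passage time to $-1$ of the walk in an unending fading period. The gambler's ruin formulas give $p_+\mathbb E[\tau;\tau<\infty]=\min\{p_+,p_-\}/|\delta|$. Matched packets thus contribute at most $pT/(Z|\delta|)$ to the average queue.

Now consider an excursion from state 4. It consists of $J$ pairs, each a state-2 sojourn followed by a fading period, and then a final state-2 sojourn. Here $\Pr\{J=j\}=(1-p)p^j$, so $\mathbb EJ\le\mathbb EJ^2\le2p$. Let $\Lambda$ be the length of the excursion and $\Lambda_0$ the length of its final sojourn. Then

$$\mathbb E\Lambda_0=L,\qquad\mathbb E\Lambda_0^2\le2L^2,\qquad\mathbb E[J\Lambda]\le3T\,\mathbb EJ^2\le6pT.$$

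A fading period adds to the reserve only if $\delta<0$. It then adds the final value of the walk reflected at zero. Given all sojourn and period lengths, this value is stochastically dominated by the all-time maximum of the walk. That maximum is geometric with ratio $p_+/p_-$, and its first two moments are at most $1/|\delta|$ and $1/\delta^2$.

Let $I$ be the number of packets that the excursion adds to the reserve. Let $H$ be their total waiting time within the excursion. Using $1/|\delta|\le L$, we obtain

$$\mathbb EI\le2L,\qquad\mathbb EI^2\le5L^2,\qquad\mathbb EH\le2L^2+6pT/|\delta|.$$

Let $R_k$ be the reserve at the end of the $k$-th slot in state 4. Then $R_{k+1}=(R_k+I_k-C_k)^+$ with independent inputs. The variable $C_k$ is Bernoulli with mean $1-\theta$. The variable $I_k$ is a copy of $I$ with probability $(1-p)/U$, and is zero otherwise. By (11), $\mathbb EI_k\le1/\alpha\le(1-\theta)/4$.

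For integers $m\ge0$ we have $((m-C_k)^+)^2\le m^2-C_km$. Hence

$$\mathbb ER_{k+1}^2\le\mathbb ER_k^2-\frac{1-\theta}2\,\mathbb ER_k+\frac{5L^2}U.$$

The stationary mean of $R_k$ is therefore at most $10L^2/((1-\theta)U)$.

The time between consecutive state-4 slots has mean $Z/U$ and is independent of $R_k$. The system regenerates in state 4 with an empty reserve. By the renewal-reward theorem, the average reserve is at most the stationary mean of $R_k$ plus $\mathbb EH/Z$. Altogether, the delay is at most

$$\frac CU\Big(L^2+\frac{pT}{|\delta|}\Big)\le\frac{C'L}M=C'\epsilon^2D, \tag{14}$$

where $C'$ depends only on $\theta$. Fix $\epsilon$ so that $C'\epsilon^2\le1$. Then $(D,\mathcal E)$ is attainable.

**Step 6: the case $\alpha<\alpha_0$.** Now $1+A$ is bounded by a constant, so a lower bound of order $D$ suffices. Take two states with

$$P_{12}=\frac1D,\qquad P_{21}=\frac1{C_1D},\qquad X_1=1,\qquad X_2=\mathcal E=\frac1\kappa.$$

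The schedule that transmits whenever possible in state 2, and never in state 1, has power at most $\mathcal E$. The reserve estimate of Step 5 applies with $J=0$ and $L=D$. For a large constant $C_1$, it bounds the delay by $CD/C_1\le D$.

Lemma 1 with $w=(1,0)$ and $T=D$ gives $E(\pi)+D(\pi)/D\ge\theta/(1+C_1)$. Since $\beta\mathcal E\le c$, taking $c\le\theta/(2+2C_1)$ yields $D^{\rm NA}(\beta\mathcal E)\ge\theta D/(2+2C_1)$. Decreasing $c$ once more proves the theorem in both cases. ∎

## Appendix B: Proof of Theorem 2

We begin with a comparison that is also used in Appendix C. Fix a schedule $(a_n^*,q_n^*)$ that attains $(D,\mathcal E)$. Run a non-anticipative policy $(a_n,q_n)$ on the same arrivals and channel, with randomization independent of everything else.

Put $z_n=q_n-q_n^*$. Slot $n$ is a *down step from level $z_{n-1}$* if $(a_n,a_n^*)=(1,0)$. It is an *up step to level $z_n$* if $(a_n,a_n^*)=(0,1)$.

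**Lemma 2.** *(i) For each $k\ge1$, the first $N$ slots contain no more down steps from level $k$ than up steps to level $k$.*

*(ii) For each integer $K\ge0$,*

$$(1-\theta)\langle(q_n-K)^+\rangle\le\langle(1-a_n^*)(z_{n-1}-K)^+\rangle+2D. \tag{15}$$

*Proof.* Part (i) holds because $z_0=0$ and $z$ moves in unit steps.

For (ii), put $y_n=(z_n-K)^+$. Since $|y_n-y_{n-1}|\le1$, summation by parts gives $\sum_ny_{n-1}(q_n^*-q_{n-1}^*)\ge-\sum_nq_n^*$. Also $1-b_n=1-a_n^*-(q_n^*-q_{n-1}^*)$. Therefore

$$\langle(1-b_n)y_{n-1}\rangle\le\langle(1-a_n^*)y_{n-1}\rangle+D.$$

Finally, $y_{n-1}\ge(q_{n-1}-K)^+-q_{n-1}^*$, and $b_n$ is independent of $q_{n-1}$. ∎

Now let the policy be $\pi^\circ$. Normalize $\mathcal E=1$ and write $x_n=X_{s_n}\le\kappa$. At an up step the policy is idle, so $x_n>gq_n\ge gz_n^+$. By Lemma 2(i),

$$g\sum_{\rm down}z_{n-1}^+\le\sum_{\rm up}x_n\le\sum_nx_na_n^*. \tag{16}$$

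**Step 1: power.** The energy of $\pi^\circ$ minus that of $a^*$ equals $\sum_{\rm down}x_n-\sum_{\rm up}x_n$. At a down step, $u_n=z_{n-1}+q_n^*$.

Call a transmission *forced* if $\pi_1$ would not make it. An unforced down step has $x_n\le g(z_{n-1}^++q_n^*)$. By (16), the unforced down steps cost at most $\sum_{\rm up}x_n+g\sum_nq_n^*$ in total.

A forced transmission requires $K<u_n<\kappa/g$, which is impossible if $\beta\le12$. Suppose $\beta>12$. A forced down step has $z_{n-1}>K/2$ or $q_n^*>K/2$. By (16), the first kind has rate at most $2/(gK)$. The second kind has rate at most $2D/(\beta K)$, because the randomization is independent of $q_n^*$. Together they cost at most

$$\frac{2\kappa}K\Big(\frac1g+\frac D\beta\Big)\le\frac\beta6+\frac\gamma{12}\le\frac\gamma2$$

per slot. Hence $E(\pi^\circ)\le1+gD+\gamma/2=\beta$.

**Step 2: the queue above $K$.** If $a_n^*=0$ and $z_{n-1}>K$, then following $\pi_2$ produces a down step. Thus (16) gives $\langle(1-a_n^*)(z_{n-1}-K)^+\rangle\le\beta/g$. By (15) and $1/\gamma\le A$,

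$$\langle(q_n-K)^+\rangle\le\frac{2D(2+1/\gamma)}{1-\theta}\le C(1+A)D. \tag{17}$$

**Step 3: the queue below $K$.** We claim that for every integer $\ell\ge1$,

$$\langle\min\{q_n,K\}\rangle\le C\Big[\Big(1+\frac K\ell\Big)D+\frac\ell g\Big]. \tag{18}$$

The idea is that even an anticipative schedule must absorb the fluctuations of the arrivals, either in its queue or by changing the slots it uses.

Let $m\le K$ be a power of two, $k=\min\{m,\ell\}$ and $h=C_0k^2$. The largest atom of a Binomial$(h,\theta)$ variable is $O(h^{-1/2})$. We can therefore choose the integer $C_0$, depending only on $\theta$, so that any set of $4k$ integers has probability at most $1/2$.

Put $e_i=\mathbf 1\{x_i\le gm\}$. Given the channel path and $q_n$, the event

$$\Big|\sum_{i=n+1}^{n+h}(b_i-e_i)\Big|\ge2k \tag{19}$$

has probability at least $1/2$.

Call slot $i$ *marked* if $a_i^*=1$ and $x_i>gm$, or if it is a down step from a level at least $m$. Every up step to a level at least $m$ is a mark of the first type. By Lemma 2(i), marks have rate at most $2v_m$, where $v_m=\langle a_n^*\mathbf 1\{x_n>gm\}\rangle$.

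Suppose that $q_n\ge3m-2$, that (19) holds, and that $q_n^*,q_{n+h}^*<k$. Then $z_n\ge2m-1$. The sum in (19) equals $q_{n+h}^*-q_n^*+\sum_i(a_i^*-e_i)$, so at least $k$ slots of the window have $a_i^*\ne e_i$. There are two cases.

- If $z$ stays at least $m$ in the window, all these slots are marked. Indeed, $e_i=1$ then implies that $\pi^\circ$ transmits.
- Otherwise $z$ falls from at least $2m-1$ to $m-1$. This produces $m\ge k$ marked down steps.

In either case the window contains at least $k$ marks. Each mark lies in at most $h$ windows, so

$$\tfrac12\langle\mathbf 1\{q_n\ge3m-2\}\rangle\le2\langle\mathbf 1\{q_n^*\ge k\}\rangle+2C_0\ell v_m.$$

Multiply by $m$ and sum over the powers of two $m\le K$. The claim (18) follows from the three bounds

$$\min\{q,K\}\le6\sum_mm\mathbf 1\{q\ge3m-2\},$$

$$\sum_mm\mathbf 1\{q^*\ge\min\{m,\ell\}\}\le2\Big(1+\frac K\ell\Big)q^*,\qquad\sum_mmv_m\le\frac2g.$$

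**Step 4: conclusion.** Since $K\gamma\ge1$, the choice $\ell=\lceil\sqrt{K\gamma}\rceil$ in (18) gives

$$\langle\min\{q_n,K\}\rangle\le CD\big(1+\sqrt{K/\gamma}\big)\le CD\big(1+A+\sqrt{MD/\gamma}\big).$$

The second inequality uses $K\le24MD+1$ and $1/\gamma\le A$. Trivially, the same average is at most $24MD+1$. By (5), the smaller of the two bounds is at most $C(1+A)D$. Adding (17) completes the proof. ∎

## Appendix C: Proof of Theorem 3

We keep the notation of Lemma 2. By (3), $\langle a_n^*\rangle=\theta$, so $\theta X_S\le\mathcal E$. This settles the case $S=1$, and we assume $S\ge2$. Put $\eta=D/\mathcal E$, $\xi_j=1+\eta X_j$ and $\lambda_j=\langle a_n^*\mathbf 1\{s_n\le j\}\rangle$. Then

$$\xi_j\lambda_j\le1+D\le2D. \tag{20}$$

Fix $j$ with $2\le j\le S-1$, and let $r=\xi_j/(1+\xi_j)\ge1/2$. Let $\zeta$ be an independent time with $\Pr\{\zeta\ge k\}=r^k$, so that $\mathbb E\zeta=\xi_j$. Define

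$$W_k=\sum_{i=1}^k(b_i-\mathbf 1\{s_i>j\}),\qquad Y=-\min_{0\le k\le\zeta}W_k,\qquad f_s(k)=\Pr\{Y\ge k\mid s_0=s\}.$$

Thus $Y$ is the largest backlog reduction achieved by time $\zeta$ using only states better than $j$. Conditions (a)–(c) enter the proof only through the next lemma.

**Lemma 3.** *For $s\ge j$ and $k\ge1$, we have $f_s(k)\ge\frac12f_j(k+1)$.*

*Proof.* The case $s=j$ is clear, so let $s>j$.

(a) Here $j=2$ and $s=3$. The channel is in state 3 when the walk first reaches $-1$. Since $\zeta$ is memoryless, $f_2(k+1)\le f_3(k)$.

(b) Couple the chains started at $s$ and at $j$ so that the first stays at or above the second. Use the same arrivals and the same $\zeta$ for both. This gives $f_s(k)\ge f_j(k)$.

(c) Let $\psi=r(1-\theta)/(1-r\theta)$ be the probability that a slot without an arrival occurs by time $\zeta$. Each new minimum of the walk needs such a slot, so $f_j(k+1)\le\psi f_j(k)$.

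Put $\mu(k)=\min_{s>j}f_s(k)$. From a state above $j$, the next state is at least $j$. Conditioning on that state gives

$$\mu(k)\ge\min\{r\theta\mu(k)+r(1-\theta)\mu(k-1),\ rf_j(k+1)\}.$$

Hence $\mu(k)\ge\min\{\psi\mu(k-1),\,rf_j(k+1)\}$. Induction from $\mu(0)=1$ gives $\mu(k)\ge rf_j(k+1)$. ∎

**The policy.** Let $\ell_j$ be the largest $k\ge0$ with $f_j(k)>1/2$. Since $Y\le\zeta$, Markov's inequality gives $\ell_j\le2\xi_j$. Set $K_S=0$ and $K_j=K_{j+1}+\ell_j$ for $j=S-1,\dots,2$.

In a state $j\ge2$, transmit if and only if $u_n>K_j$. In state 1, transmit with probability $\min\{1,(u_n-K_2)^+/\xi_1\}$.

**Step 1: the queue above $K_2$.** The policy keeps $q_n<K_2+\xi_1$. Since $u_n\ge z_{n-1}$, it transmits in every state with conditional probability at least $(z_{n-1}-K_2)^+/\xi_1$. An up step to a level above $K_2$ can occur only in state 1. Lemma 2(i) and (20) therefore give

$$\langle(1-a_n^*)(z_{n-1}-K_2)^+\rangle\le\xi_1\lambda_1\le2D.$$

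By (15), $\langle(q_n-K_2)^+\rangle\le4D/(1-\theta)$.

**Step 2: a drift bound for layer $j$.** Again fix $2\le j\le S-1$. Consider an auxiliary queue that starts at $y$ and is served exactly in the states above $j$. Its mean content at time $\zeta$ is

$$F(y,s)=\mathbb E\big[W_\zeta+\max\{y,Y\}\mid s_0=s\big]=F(0,s)+y-G(y,s),$$

where $G(y,s)=\sum_{k=1}^yf_s(k)$. Let $\hat P$ be the transition operator of this queue together with the channel. Conditioning on whether $\zeta=0$ gives $F=(1-r)y+r\hat PF$. Equivalently,

$$\xi_j(\hat PF-F)(y,s)=F(0,s)-G(y,s). \tag{21}$$

If the auxiliary queue starts empty at slot $n$, its content $k$ slots later is at most

$$q_{n+k}^*+\sum_{i=n+1}^{n+k}a_i^*\mathbf 1\{s_i\le j\}.$$

Averaging over $n$ and using (20), its mean content after $k$ slots is at most $D+2Dk/\xi_j$. Averaging over $k=\zeta$ gives $\sum_s\rho_sF(0,s)\le3D$.

Under our policy, $y_n=(q_n-K_{j+1})^+$ satisfies $y_n\le(y_{n-1}+b_n-\mathbf 1\{s_n>j\})^+$. A transmission in state $j$ removes one further packet, from a value $y\ge\ell_j+1$. This lowers $F$ by $1-f_j(y)\ge1/2$. Since $F$ is nonnegative and nondecreasing in $y$, summing (21) over time yields

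$$\langle G(y_n,s_n)\rangle+\frac{\xi_j}2\langle a_n\mathbf 1\{s_n=j\}\rangle\le3D. \tag{22}$$

**Step 3: the content of layer $j$.** Put $v_n=\min\{y_n,\ell_j\}$. Lemma 3 gives $G(y_n,s)\ge(v_n-1)/4$ for $s\ge j$. Since $|v_n-v_{n-1}|\le1$, (22) implies

$$\langle v_{n-1}\mathbf 1\{s_n\ge j\}\rangle\le12D+2.$$

Now use $b_n=a_n^*+q_n^*-q_{n-1}^*$, summation by parts and (3). We obtain

$$\theta\langle v_n\rangle=\langle v_{n-1}b_n\rangle\le\langle v_{n-1}a_n^*\rangle+D\le(12D+2)+\ell_j\lambda_j+D\le19D.$$

**Step 4: summing the layers.** The queue is the sum of $(q_n-K_2)^+$ and the contents of the $S-2$ layers. Therefore

$$D(\pi)\le\frac{4D}{1-\theta}+\frac{19(S-2)D}\theta\le\frac{19SD}{\theta(1-\theta)}.$$

State $S$ contributes at most $\eta\theta X_S\le D$ to $\eta E(\pi)$. By (22), each state $2\le j\le S-1$ contributes at most $6D$. State 1 contributes at most $\langle u_n\rangle\le D(\pi)+1$. Hence $\eta E(\pi)\le6SD+D(\pi)\le BD$, which is $E(\pi)\le B\mathcal E$. ∎
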